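\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}

\title{The error distribution of linearly scrambled nets for jumps and kinks,
with applications to option pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobol' points are usually randomised by a linear matrix scramble. For smooth
integrands a typical error of this rule is far smaller than its root mean
square error, so a few replicates do not reveal the latter or its exponent. We
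study integrands with a jump or a kink along a hypersurface. Let
$\beta=-\frac12-\frac1{2d}$ for a jump and $\beta=-\frac12-\frac3{2d}$ for a
kink. In every dimension $d\ge4$, for almost every smooth hypersurface and all
digital nets in base $2$ with bounded quality parameter, we prove that every
limit law of the error divided by $n^\beta$ is a normal scale mixture with no
atom at zero, and that the second moments converge. The mixing variance is
given by random Riesz products. It follows that Student's $95\%$ interval is
asymptotically valid for each fixed number of replicates, that two replicates
recover $\beta$ from a long fit window, and that the median of a fixed number
of replicates does not improve the rate. The results cover digital and barrier
Asian options after an arbitrarily small smooth change of variable that
preserves the price.
\end{abstract}

\section{Introduction}

A randomised quasi-Monte Carlo computation is usually assessed from a small
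number $R$ of independent randomisations. Their spread gives an interval for the
integral, and its decay with the sample size $n$ gives an empirical convergence
exponent. Case~\cite{Case} constructs intervals for this exponent and proves
them valid as $R\to\infty$ over a fixed window of sample sizes. This leaves open
what a fixed $R$ measures as $n$ grows.

The answer depends on the whole distribution of the error. A standard choice of
rule is Sobol' points with the linear scramble of
Matou\v{s}ek~\cite{Matousek} and about ten replicates \cite{OwenSurvey}. For
smooth integrands its variance comes from rare scrambles, its kurtosis diverges,
and there is no central limit theorem \cite{PanOwen1,PanOwenSkew}. The digital
and barrier payoffs in \cite{Case} behave differently. Their sample kurtosis
stays near three, and the median of nine randomisations does no better than the
mean. We have not found a limit theorem for linearly scrambled nets that covers
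integrands of this kind.

This paper proves one for almost every jump or kink. We provide:
\begin{itemize}
\item The exact order of the error and the form of its limit laws, which are
  normal scale mixtures (Theorem~\ref{thm:main}).
\item The validity of Student intervals and the consistency of the fitted
  exponent with any fixed $R\ge2$ (Section~\ref{sec:replicates}).
\item The joint limit law of randomly chosen Walsh coefficients of such an
  integrand, which identifies the mixing variance (Section~\ref{sec:variance}).
\item A weaker result on the exponent for families with only $2d+1$ parameters
  (Section~\ref{sec:finite}), and applications to option pricing
  (Section~\ref{sec:options}).
\end{itemize}

\subsection{Related work}

\emph{Limit laws.} Loh~\cite{Loh} proves asymptotic normality for smooth
integrands under the nested scrambling of nets with $t=0$, and Basu and
Mukherjee~\cite{Basu} treat geometric nets. He and Zhu~\cite{HeZhu} prove it for
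sampling along the Hilbert curve and allow discontinuities. These methods use
independent random choices in many cells. The part of a linear scramble that
matters here has only $O((\log n)^2)$ random bits, and the error is essentially
a sum of boundedly many Walsh coefficients. Randomly shifted lattices have
non-normal errors \cite{LMT}. For toral translations, Dolgopyat and
Fayad~\cite{DF} obtain non-normal limits for convex bodies, also by averaging
over parameters of the body.

\emph{Linear scrambling.} Pan and Owen~\cite{PanOwen1,PanOwen2} show that the
median converges faster than any power of $n$ for analytic integrands. They
also bound the skewness for smooth integrands \cite{PanOwenSkew}.
Pan~\cite{Pan} proves that the error is asymptotically symmetric for a class of
infinitely differentiable integrands, which justifies quantile intervals. We use
the Walsh expansion of the error in the form given in these papers.

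\emph{Student intervals.} L'Ecuyer et al.~\cite{LNOT} found Student intervals
reliable in a large experiment. The guarantees of Nakayama and Tuffin~\cite{NT}
let $R$ grow with the budget. We keep $R$ fixed and use the inequality of
Bakirov and Sz\'ekely~\cite{BS} for normal scale mixtures.

\emph{Discontinuous integrands.} Upper bounds on the variance of scrambled nets
for jumps, including the order $n^{-1-1/d}$, are given in \cite{HeWang,He}.
Lemma~\ref{lem:trunc} is a version of these bounds. An upper bound on the
variance does not determine the size or the law of a typical error.

\subsection{Notation}

We write $n=2^m$ for the sample size, $[N]=\{0,\dots,N-1\}$,
$\ee(y)=e^{2\pi\ii y}$, and $\oplus$ for digitwise addition modulo $2$. The
variable $\zeta$ is standard normal and independent of all others, and $\Phi$ is
its distribution function. The positive constants $c$ and $C$ may change from
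line to line and never depend on the sample size.

\section{Linearly scrambled nets}
\label{sec:nets}

Fix $d\ge4$ and $t\ge0$. For each $m\ge t$ take any digital $(t,m,d)$-net in
base $2$, with generator matrices $\mathsf C_1,\dots,\mathsf C_d$. The first
$2^m$ Sobol' points are an example. Coordinate $p$ of the scrambled point with
index $\omega\in\F^m$ has the binary digits
$\mathsf L_p\mathsf C_p\omega+\Delta_p$. Here $\mathsf L_p$ is an infinite lower
triangular matrix with unit diagonal. Its entries below the diagonal and the
digits of $\Delta_p$ are independent fair bits. Let $e_n$ be the average of $f$
over these points minus the integral of $f$ over $(0,1)^d$, and let
$\sigma_n^2=\E e_n^2$.

For finitely supported digit vectors $k=(k_1,\dots,k_d)$, the Walsh function is
$w_k(x)=(-1)^{\sum_pk_p\cdot x_p}$, and $\hat f(k)=\int fw_k$. The level $|k_p|$
is the position of the last nonzero digit of $k_p$, with $|0|=0$. The dual net
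is $\mathcal D=\{k:\sum_p\mathsf C_p^\top\mathsf L_p^\top k_p=0\}$. For
$f\in L^2$,
\begin{equation}\label{eq:walsh}
  e_n=\sum_{k\in\mathcal D\setminus\{0\}}\hat f(k)\,w_k(\Delta)
\end{equation}
in mean square. The net property and \cite[Lemma~1]{PanOwenSkew} give, for
$k\ne0$,
\begin{equation}\label{eq:dual}
  k\in\mathcal D\ \Longrightarrow\ \sum_p|k_p|>m-t,
  \qquad \PP(k\in\mathcal D)\le 2^{t+d}/n .
\end{equation}

\section{The integrands}

\subsection{Jumps and kinks}

Let $O_0\subset(0,1)^d$ be open and $g\in C^\infty(O_0)$. Let $q=0$ for a jump
and $q=1$ for a kink, write $g_+^0=\mathbf 1\{g>0\}$ and $g_+^1=\max(g,0)$, and
set
\[
  \beta=-\frac12-\frac{2q+1}{2d}.
\]
We call $f$ \emph{admissible} for $g$ if the following hold.
\begin{itemize}
\item The derivatives of $f$ of order $q$ are bounded and have bounded variation
  in the distributional sense. Thus $\lambda=|D^{q+1}f|$ is a finite measure on
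  $(0,1)^d$.
\item On an open set $O\subset O_0$ whose complement is $\lambda$-null,
  $f=f_0+f_1\,g_+^q$ with $f_0,f_1\in C^\infty(O)$.
\item $f_1$ is nonzero at some point of $O$ where $g=0$.
\end{itemize}
The first two conditions hold if $f_0$, $f_1$ and $g$ are smooth on the closed
cube and $\nabla g\neq0$ on $\{g=0\}$. The general form allows corners and the
singularities of $\Phi^{-1}$ at the faces.

\subsection{Almost every hypersurface}
\label{sec:generic}

Some hypersurfaces must be excluded, since $\mathbf 1\{x_1>1/2\}$ is eventually
integrated without error. We use prevalence \cite{HSY}, the usual meaning of
``almost every'' in a function space: a property must hold almost surely after
a fixed random perturbation is added to an arbitrary function.

For a dyadic cube $Q$ of side $2^{-i}$, $i\ge1$, let the core $Q^\circ$ be the
half-open cube obtained by removing a margin of width $4^{-i-1}$. Let
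$\omega_Q$ be a smooth function supported in $Q$ and equal to one on $Q^\circ$,
with derivatives of order $r$ bounded by $C_r4^{ir}$. With independent standard
normal coefficients $\gamma_0,\gamma_p,\gamma_p',\gamma_Q\in\RR$ and
$\gamma'_Q\in\RR^d$, put $Z=\sum_{i\ge0}Z_i$, where
\begin{equation}\label{eq:Z}
  Z_0=\gamma_0+\sum_{p=1}^d(\gamma_px_p+\gamma'_px_p^2),\qquad
  Z_i=2^{-i^2}\!\!\sum_{Q\text{ of side }2^{-i}}\!\!
      \omega_Q(x)\,(\gamma_Q+\gamma_Q'\cdot x).
\end{equation}
The series converges almost surely in $C^\infty([0,1]^d)$. The function $Z$ is
drawn once and then held fixed. All statements about $e_n$ refer to the
randomness of the scramble alone.

\section{The limit law of the error}

\begin{theorem}[proof in Appendix~\ref{app:main}]\label{thm:main}
Let $d\ge4$, $g_0\in C^\infty(O_0)$ and $\varepsilon>0$. For almost every $Z$,
the following holds for every $f$ that is admissible for $g=g_0+\varepsilon Z$
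and every sequence of nets as in Section~\ref{sec:nets}.
\begin{itemize}
\item[(i)] $cn^\beta\le\sigma_n\le Cn^\beta$ for all large $n$, and the
  variables $n^{-2\beta}e_n^2$ are uniformly integrable.
\item[(ii)] Every limit in distribution of a subsequence of $n^{-\beta}e_n$ has
  the form $\sqrt V\,\zeta$, where $V$ is independent of $\zeta$ and
  $0<V<\infty$ almost surely.
\end{itemize}
\end{theorem}

The statement allows subsequences because the nets for different $m$ are
unrelated, and the variance can also depend on $m$ modulo $d$.

\subsection{What the replicates estimate}
\label{sec:replicates}

Let $\bar e_n$ and $\hat\sigma_n$ be the mean and the sample standard deviation
of $R$ independent copies of $e_n$. As in \cite{Case}, a fit window is a set
$\mathcal W=\{n_1<\dots<n_L\}$. Let $\hat\beta$ and $\beta_{\mathcal W}$ be the
least-squares slopes of $\log\hat\sigma_n$ and of $\log\sigma_n$ on $\log n$
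over $\mathcal W$.

\begin{corollary}[proof in Appendix~\ref{app:main}]\label{cor:inference}
Assume the conclusions of Theorem~\ref{thm:main}, and fix $R\ge2$ and $L\ge2$.
\begin{itemize}
\item[(a)] Student's interval is asymptotically valid:
  \[
    \liminf_{n\to\infty}\PP\bigl(|\bar e_n|\le
    t_{R-1,\,0.975}\,\hat\sigma_n/\sqrt R\bigr)\ge0.95 .
  \]
  The same holds at every confidence level of at least $92\%$.
\item[(b)] Both $\hat\sigma_n$ and the absolute error of the median of the $R$
  replicates have exact order $n^\beta$ in probability. That is, their ratios
  to $n^\beta$ and the reciprocals of these ratios are bounded in probability.
\item[(c)] As $n_1\to\infty$,
  $\hat\beta-\beta=O_{\PP}\bigl(1/\log(n_L/n_1)\bigr)$.
\item[(d)] There is an $n_0$ such that, if instead $R\to\infty$, then
  $\hat\beta-\beta_{\mathcal W}\to0$ in probability uniformly over all windows
  of $L$ sizes with $n_1\ge n_0$.
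\end{itemize}
\end{corollary}

By part~(d), the number of replicates needed to estimate the slope does not grow
when the window moves to larger sample sizes.

\subsection{The mixing variance}
\label{sec:variance}

Let $\Gamma=\{g=0\}$, let $\nu$ be surface measure on $\Gamma$ divided by
$|\nabla g|$, and let
\[
  \Omega=\Bigl\{x\in O_0:\ \det\begin{pmatrix}\nabla^2g&\nabla g\\
  \nabla g^\top&0\end{pmatrix}\ne0\Bigr\}.
\]
On $\Gamma\cap\Omega$ the Gauss curvature is nonzero. A \emph{profile} is a
continuous real function $\Psi(\tau,x)$ on $\RR\times\Omega$ that vanishes for
$x$ outside a compact set and decreases rapidly in $\tau$, uniformly in $x$. We
extend it by zero and put
$\|\Psi\|^2=\int_\Gamma\int_\RR\Psi^2\,d\tau\,d\nu$.

Let $K=(K_{p,i})_{1\le p\le d,\,i\ge0}$ be an array of bits. For an integer
vector $a$ put $w_K(a)=(-1)^{\sum K_{p,i}a_{p,i}}$, where $a_{p,i}$ is the
binary digit of $a_p$ with weight $2^i$. We write $\E_K$ for the expectation over
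independent fair bits. With $N=2^\ell$ and $x_a=a/N$, define
\begin{equation}\label{eq:X}
  X_\ell(\Psi,K)=N^{-(d-1)/2}\sum_{a\in[N]^d}w_K(a)\,\Psi\bigl(Ng(x_a),x_a\bigr).
\end{equation}
Lemma~\ref{lem:coef} shows that the rescaled Walsh coefficients of $f$ are
approximately of this form.

Let $\hat\Psi(\xi,x)$ be the Fourier transform in $\tau$. Let $\mu_\Psi$ be the
image of the measure $|\hat\Psi(\xi,x)|^2\,d\xi\,d\nu(x)$ on the torus
$\RR^d/\mathbb Z^d$ under $(\xi,x)\mapsto\xi\nabla g(x)$. Consider the Riesz
products
\begin{equation}\label{eq:riesz}
  W_{j,K}(\theta)=2^{-jd}\Bigl|\sum_{a\in[2^j]^d}w_K(a)\ee(a\cdot\theta)\Bigr|^2
  =\prod_{p=1}^d\prod_{i<j}\bigl(1+(-1)^{K_{p,i}}\cos(2\pi2^i\theta_p)\bigr),
\end{equation}
which are familiar from the spectra of generalised Morse sequences
\cite{Keane}. The mixing variance is built from the martingale limits
\[
  V(\Psi,K)=\lim_{j\to\infty}\int W_{j,K}\,d\mu_\Psi .
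\]

\begin{proposition}[proof in Appendix~\ref{app:clt}]\label{prop:clt}
Let $g=g_0+Z$. For almost every $Z$ the following holds. Let $\mathcal S$ be a
finite vector space over $\F$, and let $\Psi_s$, $s\in\mathcal S\setminus\{0\}$,
be profiles. Let $\Lambda$ be the random linear map that sends a basis of
$\mathcal S$ to independent arrays of fair bits. Then, as $\ell\to\infty$,
\[
  \sum_{s\ne0}X_\ell(\Psi_s,\Lambda s)\ \Longrightarrow\
  \Bigl(\sum_{s\ne0}V(\Psi_s,\Lambda s)\Bigr)^{1/2}\zeta .
\]
\end{proposition}

The digits of $K$ that act on the finest scales determine the variance, and the
remaining digits produce the normal factor. The main difficulty is to show that
no small piece of $\Gamma$ dominates the sum \eqref{eq:X}.
Lemma~\ref{lem:fourth} does this by counting quadruples of integers that satisfy
both a digitwise relation and ordinary linear and quadratic relations.

\subsection{Families with finitely many parameters}
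\label{sec:finite}

The counting argument uses only the quadratic term of \eqref{eq:Z}. On its own
it gives the exponent, with a logarithmic number of replicates.

\begin{theorem}[proof in Appendix~\ref{app:main}]\label{thm:finite}
Let $d\ge4$ and $g_0\in C^\infty(O_0)$, and let $\psi$ be smooth on $(0,1)$ with
$\psi'>0$. For Lebesgue almost every
$(\gamma_0,\gamma,\gamma')\in\RR^{2d+1}$, let
\begin{equation}\label{eq:finite}
  g=g_0+\gamma_0+\sum_{p=1}^d\bigl(\gamma_p\psi(x_p)+\gamma_p'\psi(x_p)^2\bigr).
\end{equation}
Then for every admissible $f$ there is a $C$ such that, if $R\ge(\log n)^C$,
\[
  \PP\bigl(n^\beta(\log n)^{-C}\le\hat\sigma_n\le n^\beta\log n\bigr)\to1 .
\]
\end{theorem}

\section{Applications to option pricing}
\label{sec:options}

\subsection{Digital and barrier Asian options}

Take $d\ge4$ monitoring dates in the Black--Scholes model and
$z_p=\Phi^{-1}(x_p)$. The logarithms of the prices $S(t_1),\dots,S(t_d)$ are an
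invertible affine function of $z$. We assume that each increases strictly with
$z_1$, as it does for the incremental, Brownian bridge and principal-component
constructions. With $\bar S$ the average price, the two discontinuous payoffs of
\cite{Case} are
\[
  \mathbf 1\{\bar S>\mathsf K\}\qquad\text{and}\qquad
  (\bar S-\mathsf K)^+\,\mathbf 1\{\max_iS(t_i)<\mathsf B\},
  \qquad 0<\mathsf K<\mathsf B .
\]
Write $x=(x_1,x')$ and let
$\Theta(x)=(x_1+\varepsilon x_1(1-x_1)Z(x),\,x')$. With probability tending to
one as $\varepsilon\to0$, we have $\partial_1\Theta_1>0$ on the closed cube.
Then $\Theta$ is a diffeomorphism of the cube, and
$\tilde f=(f\circ\Theta)\,\partial_1\Theta_1$ has the same integral as $f$.

\begin{corollary}\label{cor:options}
Let $f$ be either payoff and $\varepsilon>0$. For almost every $Z$ with
$\partial_1\Theta_1>0$ on the closed cube, the conclusions of
Theorem~\ref{thm:main} and Corollary~\ref{cor:inference} hold for $\tilde f$,
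with $\beta=-\frac12-\frac1{2d}$.
\end{corollary}

\begin{proof}
The average $\bar S$ is convex in $z$ and the survival set is convex. On a line
parallel to an axis, the digital payoff therefore has at most two jumps. The
barrier payoff is convex with values in $[0,\mathsf B]$ on an interval and zero
outside it. Hence $f$ and $\tilde f$ are bounded and have bounded variation.

Each payoff jumps across a graph $x_1=h(x')$. For the digital, $h$ is smooth.
For the barrier, $\Phi^{-1}(h)$ is a minimum of distinct affine functions of
$z_2,\dots,z_d$. Let $O_0$ be the cube, with the ties of this minimum removed in
the barrier case, and let $g_0=(x_1-h(x'))/(x_1(1-x_1))$. Then
$\Theta_1>h$ exactly when $g_0+\varepsilon Z>0$. Take $O=O_0$ for the digital
and $O=O_0\setminus\Theta^{-1}\{\bar S=\mathsf K\}$ for the barrier. Off the
graph $f$ is locally Lipschitz. The ties and the set $\{\bar S=\mathsf K\}$
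removed in the barrier case are null for Lebesgue measure and for surface
measure on the graph, so the complement of $O$ is $\lambda$-null. The jump is
somewhere nonzero because $\mathsf K<\mathsf B$. Thus $\tilde f$ is admissible.
\end{proof}

This is consistent with the absence of a gain from the median in \cite{Case}.
It is an asymptotic statement for fixed $d$ and does not predict the slopes
measured there with $121$ dates.

\subsection{Delta--gamma loss probabilities}

In diagonal form, the delta--gamma approximation to a portfolio loss is
$\sum_p(\gamma_pz_p+\gamma_p'z_p^2)$. The indicator that it exceeds a threshold
$-\gamma_0$ is $g_+^0$ for \eqref{eq:finite} with $g_0=0$ and $\psi=\Phi^{-1}$.
It has at most two jumps on each line parallel to an axis, so it is admissible
when the probability is strictly between $0$ and $1$. Theorem~\ref{thm:finite}
applies to almost every such portfolio with at least four risk factors, without
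any change of variable.

\section{Conclusions}

For almost every jump or kink in dimension $d\ge4$, the typical error of a
linearly scrambled net has the order of its root mean square error, and its limit
laws are normal scale mixtures. A fixed number of replicates then gives a valid
Student interval and a consistent exponent.

The proofs have three limits. They do not decide whether a given hypersurface,
such as that of an unperturbed Asian option, is exceptional. The counting
argument needs $(d-1)\log_2(4/3)>1$, which excludes $d=2$ and $d=3$. Finally, we
prove consistency of the fitted slope uniformly in the window, but not uniform
coverage of the bootstrap intervals for it.

\appendix

\section{Reduction to finitely many Walsh coefficients}
\label{app:reduction}

Let $f$ be admissible and $\ell_0=\lfloor m/d\rfloor$. For an integer $B\ge1$ let
$\mathcal D_B=\{k\in\mathcal D:\max_p|k_p|\le\ell_0+B\}$, and let $e_n^B$ be the
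part of \eqref{eq:walsh} from $\mathcal D_B$. The space $\mathcal D_B$ is
nonzero, because it is cut out by $m$ equations in $d(\ell_0+B)>m$ unknowns.

\begin{lemma}\label{lem:trunc}
$\sigma_n\le Cn^\beta$, and $\E(e_n-e_n^B)^2\le CB^d2^{-B}n^{2\beta}$ with $C$
independent of $B$.
\end{lemma}

\begin{proof}
Let $A_{p,j}$ average over the dyadic intervals of length $2^{-j}$ in coordinate
$p$. If $u$ is bounded and has bounded variation, then
$\|u-A_{p,j}u\|_2^2\le2\|u\|_\infty\|u-A_{p,j}u\|_1\le C2^{-j}$. Also
$\|u-A_{p,j}u\|_2\le2^{-j}\|\partial_pu\|_2$ for Lipschitz dependence on $x_p$.
Let $v_\kappa$ be the sum of $\hat f(k)^2$ over the $k$ with levels
$\kappa=(\kappa_1,\dots,\kappa_d)$, and let $\kappa'\ge\kappa''$ be the two
largest levels. The first inequality gives $v_\kappa\le C2^{-\kappa'}$ if $q=0$.
If $q=1$, use the second inequality in the coordinate of $\kappa'$ and then the
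first for the derivative. This gives $v_\kappa\le C2^{-2\kappa'-\kappa''}$.

By \eqref{eq:dual} only levels with $\sum\kappa_p>m-t$ occur. Write
$\kappa'=\ell_0+h$. Then $h\ge-t$, $\kappa''\ge\ell_0-t-h$, and
\begin{equation}\label{eq:levels}
  \kappa_p>\ell_0-t-(d-1)h\quad\text{for all }p .
\end{equation}
There are thus at most $C(1+|h|)^d$ level vectors for each $h$, and each has
$v_\kappa\le C2^{-(2q+1)\ell_0-h}$. The terms of \eqref{eq:walsh} are orthogonal
and each is present with probability at most $C/n$. Sum over $h\ge-t$ and over
$h>B$.
\end{proof}

Put $\ell=\ell_0-t-dB$ and $N=2^\ell$. Split an index with levels at most
$\ell_0+B$ as $k=(K,s)$. Here $K$ holds the first $\ell$ digits of each
coordinate, in reverse order, and $s$ holds the next $t+(d+1)B$ digits. Then
$w_k(x_a+u/N)=w_K(a)w_s(u)$ for $a\in[N]^d$ and $u\in[0,1)^d$. The range of $s$
does not depend on $m$.

\begin{lemma}\label{lem:structure}
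There are a random nonzero subspace $\mathcal S$ of the range of $s$, a linear
map $\Lambda$ and a character $\epsilon:\mathcal S\to\{\pm1\}$ such that
$\mathcal D_B=\{(\Lambda s,s):s\in\mathcal S\}$ and
\begin{equation}\label{eq:structure}
  e_n^B=\sum_{s\in\mathcal S\setminus\{0\}}\epsilon(s)\,\hat f(\Lambda s,s).
\end{equation}
Every nonzero $s\in\mathcal S$ has $s_p\ne0$ for all $p$. Given $\mathcal S$,
the map $\Lambda$ and the character $\epsilon$ are independent and uniform.
\end{lemma}

\begin{proof}
By \eqref{eq:levels}, a nonzero $k\in\mathcal D_B$ has $|k_p|>\ell$ for all $p$.
So $k\mapsto s_p$ is injective on $\mathcal D_B$ for each $p$, and the same holds
for the unscrambled net. The space $\mathcal D_B$ is the image of its unscrambled
version under the matrices $(\mathsf L_p^\top)^{-1}$. On the first $\ell_0+B$
digits these are independent uniform upper triangular matrices with unit
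diagonal. In block form they act by
\[
  K_p=U_pK_p^0+Y_ps_p^0,\qquad s_p=U_p's_p^0,
\]
where $Y_p$ is a uniform matrix independent of $U_p$ and $U_p'$. The matrices
$U_p'$ determine $\mathcal S$. For a basis of the unscrambled space, the vectors
$s_p^0$ are linearly independent for each $p$, so their images under $Y_p$ are
independent and uniform. Finally, given the matrices, $k\mapsto w_k(\Delta)$ is
a uniform character of $\mathcal D_B$.
\end{proof}

\section{Profiles}
\label{app:profiles}

Let $g$ be $g_0+Z$, or \eqref{eq:finite} with standard normal coefficients.
Almost surely $g$ is \emph{regular}, by which we mean that $\nabla g\ne0$ on
$\Gamma$ and that $O_0\setminus\Omega$ is null for Lebesgue measure and for
$\nu$. Indeed, at a fixed $x$ the derivatives $\partial_pg$ and $\partial_p^2g$
are an invertible affine function of $(\gamma_p,\gamma_p')$. The determinant
defining $\Omega$ is therefore a nonzero polynomial in these coefficients, and
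Fubini's theorem shows that $O_0\setminus\Omega$ is almost surely Lebesgue null.
This set does not depend on $\gamma_0$. The coarea formula and Sard's theorem
give the other two properties for almost every $\gamma_0$. The rest of this
appendix concerns a fixed regular $g$.

\begin{lemma}\label{lem:energy}
For every profile, $\E_KX_\ell(\Psi,K)^2\to\|\Psi\|^2$.
\end{lemma}

\begin{proof}
By Parseval's identity the left side is $N^{1-d}\sum_aF(Ng(x_a),x_a)$ with
$F=\Psi^2$. By a partition of unity we may suppose that $F$ is supported in a
small box. A box that avoids $\Gamma$ contributes $o(1)$. Otherwise we may
suppose that $\partial_1g\ne0$ and that $\Gamma$ is a graph $x_1=h(x')$ with
nonsingular Hessian. The sum over $a_1$ equals $G(Nh(a'/N),a'/N)+o(1)$ uniformly
in $a'$, where
\[
  G(\theta,x')=\sum_{j\in\mathbb Z}F\bigl((j-\theta)\,\partial_1g(x),x\bigr),
  \qquad x=(h(x'),x').
\]
The function $G$ is continuous and has period one in $\theta$. Its integral over
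$\theta$ and $x'$ is $\iint F\,d\tau\,d\nu$, because $d\nu=dx'/|\partial_1g|$.
Approximate $G$ uniformly by trigonometric polynomials in $\theta$. Splitting
$a'$ into blocks of side $J$ bounds the upper limit of the contribution of a
frequency $j\ne0$ by
\[
  C\int\Bigl|J^{1-d}\sum_{b\in[J]^{d-1}}\ee\bigl(j\,b\cdot\nabla h(x')\bigr)
  \Bigr|\,dx' .
\]
This tends to zero as $J\to\infty$, since $\nabla h$ is a local diffeomorphism
and so has irrational components almost everywhere.
\end{proof}

\begin{lemma}\label{lem:V}
The measure $\mu_\Psi$ has a density $\rho$, and $\int W_{j,K}\,d\mu_\Psi$
converges almost surely and in $L^1$. Moreover $\E_KV(\Psi,K)=\|\Psi\|^2$ and
\begin{equation}\label{eq:Vcont}
  \E_K|V(\Psi,K)-V(\Psi',K)|\le\|\Psi-\Psi'\|\,(\|\Psi\|+\|\Psi'\|).
\end{equation}
If $\rho>0$ almost everywhere, then $V(\Psi,K)>0$ almost surely.
\end{lemma}

\begin{proof}
By the definition of $\Omega$, the map $(\xi,x)\mapsto\xi\nabla g(x)$ is a local
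diffeomorphism on $\{\xi\ne0\}\times(\Gamma\cap\Omega)$. This gives the density.
By \eqref{eq:riesz}, $W_{j,K}(\theta)$ is a nonnegative martingale in $j$ with
mean one, and $\int W_{j,K}\,d\theta=1$ for every $K$. Hence
$\int W_{j,K}\rho$ is at most $y$ plus a variable with mean $\int(\rho-y)_+$, for
every $y>0$. The martingale is therefore uniformly integrable. Its mean is
$\|\Psi\|^2$ by Plancherel's theorem. The left side of \eqref{eq:Vcont} is at
most the total variation of $\mu_\Psi-\mu_{\Psi'}$, and the Cauchy--Schwarz
inequality gives the bound. Finally,
\[
  \PP\Bigl(\int W_{j,K}\,\rho<\frac y2\Bigr)
  \le\PP\Bigl(\int_{\{\rho<y\}}W_{j,K}>\frac12\Bigr)\le2\,|\{\rho<y\}| .
\]
Let $j\to\infty$ and then $y\to0$.
\end{proof}

Let $f$ be admissible, and let $s$ have $s_p\neq0$ for all $p$. On $\Omega\cap O$
put
\[
  \Psi_s^f(\tau,x)=f_1(x)\int_{[0,1]^d}
  \bigl(\tau+u\cdot\nabla g(x)\bigr)_+^q\,w_s(u)\,du .
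\]
The function $w_s$ is orthogonal to affine functions, so $\Psi_s^f$ vanishes for
$|\tau|>\sum_p|\partial_pg(x)|$. Choose an increasing sequence of continuous
functions $0\le\chi_j\le1$, compactly supported in $\Omega\cap O$, that equal one
on any given compact subset for large $j$. Each $\chi_j\Psi_s^f$ is a profile.

\begin{lemma}\label{lem:coef}
We have
\[
  \lim_{j\to\infty}\limsup_{\ell\to\infty}
  \E_K\bigl|N^{-d\beta}\hat f(K,s)-X_\ell(\chi_j\Psi_s^f,K)\bigr|^2=0 .
\]
The variables $V(\chi_j\Psi^f_s,K)$ increase to an integrable limit $V_s(K)$,
which is almost surely positive.
\end{lemma}

\begin{proof}
Let $h(a)=N^q\int f(x_a+u/N)w_s(u)\,du$. Then
$N^{-d\beta}\hat f(K,s)=N^{-(d-1)/2}\sum_aw_K(a)h(a)$. Subtracting a polynomial
of degree $q$ from $f$ does not change $h(a)$. Boundedness of the derivatives of
order $q$ and the Poincar\'e inequality in $L^1$ therefore give
\[
  |h(a)|\le C,\qquad |h(a)|\le CN^{d-1}\lambda(I_a),
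\]
where $I_a$ is the open cell with corner $x_a$ and side $1/N$. So
$N^{1-d}h(a)^2\le C\lambda(I_a)$. The measure $\lambda$ is carried by $O$, where
it is absolutely continuous with respect to the sum of Lebesgue measure and
$\nu$. By regularity it is carried by $\Omega\cap O$. Consequently
\[
  \lim_j\limsup_\ell N^{1-d}\sum_a(1-\chi_j(x_a))^2h(a)^2=0 .
\]
On the support of $\chi_j$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
  h(a)=\Psi_s^f\bigl(Ng(x_a),x_a\bigr)+O(1/N).
\end{equation}
For $q=0$ this uses $\nabla g\ne0$: linearising $g$ changes its sign on a
fraction $O(1/N)$ of the cell. The error in \eqref{eq:taylor} contributes
$O(1/N)$ to the mean square, and the first claim follows by Parseval's identity.
The same bounds and Lemma~\ref{lem:energy} give $\sup_j\|\chi_j\Psi_s^f\|<\infty$,
so the increasing limit $V_s$ is integrable.

The Gauss map is a local diffeomorphism on $\Gamma\cap\Omega$. So for large $j$
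there is a nonempty open patch $U\subset\Gamma$ on which $\chi_j=1$, $f_1\ne0$
and all $\partial_pg\ne0$. For $x\in U$ and $\xi\ne0$,
\[
  \hat\Psi^f_s(\xi,x)=\frac{f_1(x)}{(2\pi\ii\xi)^{q+1}}
  \prod_{p=1}^d\int_0^1\ee\bigl(\xi u\,\partial_pg(x)\bigr)w_{s_p}(u)\,du .
\]
Each integral is a nonzero entire function of $\xi$, so this is nonzero for
almost every $\xi$. The set $\{\xi\nabla g(x):\xi>0,\ x\in U\}$ is an open cone.
It contains a unit cube and so covers the torus. The density of
$\mu_{\chi_j\Psi^f_s}$ is therefore positive almost everywhere, and
Lemma~\ref{lem:V} applies.
\end{proof}

\section{A fourth-moment estimate}
\label{app:fourth}

Call $\Psi$ \emph{elementary} if it is a finite sum of products
$\chi(x)\phi(\tau)$ of real functions with $\chi\in C_c^\infty(O_0)$ and
$\hat\phi\in C_c^\infty(\RR\setminus\{0\})$. The sum \eqref{eq:X} is defined for
such $\Psi$ whether or not it is supported in $\Omega$.

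\begin{lemma}\label{lem:fourth}
Let $d\ge4$, let $\Psi$ be elementary, and let $g$ be given by \eqref{eq:finite}
with independent standard normal coefficients. For each dyadic cube $Q$ of side
$\delta\in[1/N,1]$, let $X_Q$ be the part of $X_\ell(\Psi,K)$ from a fixed subset
of the grid points in $Q$. Then, with the expectation over $K$ and the
coefficients,
\[
  \sum_Q\E X_Q^4\le C\ell^{C}\bigl(\delta^{1/5}+N^{-1/10}\bigr).
\]
The constant does not depend on $g_0$, $\delta$ or the subsets.
\end{lemma}

\begin{proof}
We may take $\Psi=\chi\phi$. Only integers $a\in[cN,(1-c)N]$ occur as coordinates
of the grid points. Put $y(a)=N\psi(a/N)$. On this range $|y|\le CN$,
$c\le y'\le C$ and $|y''|\le C/N$.

\emph{Step 1: reduction to one coordinate.} Expand $X_Q^4$. The average over $K$
keeps the quadruples of grid points whose digitwise sum is zero. Write each of
the four factors $\phi(Ng)$ as a Fourier integral with frequency $\xi_r$, where
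$c\le|\xi_r|\le C$. Let $y_{r,p}$ be the value of $y$ at coordinate $p$ of point
$r$. The average over the coefficients has modulus
\[
  \exp\Bigl\{-2\pi^2\Bigl[\Bigl(N\sum_r\xi_r\Bigr)^2
  +\sum_p\Bigl(\sum_r\xi_ry_{r,p}\Bigr)^2
  +\sum_p\Bigl(\frac1N\sum_r\xi_ry_{r,p}^2\Bigr)^2\Bigr]\Bigr\}.
\]
The terms in which one of these squares exceeds $\ell^2$ contribute at most
$CN^{3d}e^{-2\pi^2\ell^2}$. Let $\Xi$ be the set of $\xi\in\RR^4$ with
$c\le|\xi_r|\le C$ and $|\sum\xi_r|\le\ell/N$. Let $M(\xi)$ count the quadruples
of integers $a_1,\dots,a_4$ in our range with diameter less than $\delta N$ and
\begin{equation}\label{eq:system}
  a_1\oplus a_2\oplus a_3\oplus a_4=0,\qquad
  \Bigl|\sum_r\xi_ry_r\Bigr|\le\ell,\qquad
  \Bigl|\sum_r\xi_ry_r^2\Bigr|\le\ell N,
\end{equation}
where $y_r=y(a_r)$. The remaining conditions factor over the coordinates, so
\begin{equation}\label{eq:factor}
  \sum_Q\E X_Q^4\le CN^{2-2d}\int_\Xi M(\xi)^d\,d\xi+C/N .
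\end{equation}
For a power of two $D\le\delta N$, let $M_D$ count the solutions with
$a_1\le a_2\le a_3\le a_4$ and $D\le1+a_4-a_1<2D$. By symmetry and H\"older's
inequality, $\int_\Xi M^d\le C\ell^{d-1}\sum_D\int_\Xi M_D^d$. Put
$T=\min(D,N/D)$, a power of two that is at most $\sqrt N$. For $\xi\in\Xi$ and
any $v,v'=O(N)$, the conditions \eqref{eq:system} imply
\begin{equation}\label{eq:centred}
  \sum_r\xi_r(y_r-v)=O(\ell),\qquad
  \sum_r\xi_r(y_r-v)(y_r-v')=O(\ell N).
\end{equation}

\emph{Step 2: the integral of $M_D$.} Fix a quadruple, and let
$h=\min(a_2-a_1,a_4-a_2)$. Use \eqref{eq:centred} with $v=y_1$ and $v'=y_4$.
Given $\xi_3$, the second relation confines $\xi_2$ to an interval of length
$C\min(1,\ell N/(Dh))$. The first then confines $\xi_4$ to an interval of length
$C\ell/D$, and $\xi_1$ lies in an interval of length $2\ell/N$. There are at most
$2ND$ choices of $(a_1,a_4)$, and $a_3$ is determined by the other three
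integers. Summing over $a_2$ gives
\begin{equation}\label{eq:L1}
  \int_\Xi M_D\,d\xi\le C\ell^2\sum_{h=0}^{2D}\min\Bigl(1,\frac{\ell N}{Dh}\Bigr)
  \le C\ell^4\,T .
\end{equation}

\emph{Step 3: the number of boxes.} Fix $\xi\in\Xi$ and divide the integers into
dyadic intervals of length $T$. A box is a product of four such intervals. There
are at most $CND/T^2$ choices for the intervals containing $a_2$ and $a_3$. We
claim that each leaves at most $C\ell^2$ choices for the other two. This is
clear if $T=D$. If $T=N/D$, take two solutions with values $y_r$ and
$\tilde y_r$, and subtract their relations \eqref{eq:centred} with $v=v'=y_2$.
With $u_r=\xi_r(y_r-\tilde y_r)$ we obtain
\[
  u_1+u_4=O(\ell T),\qquad
  (y_1+\tilde y_1-2v)\,u_1+(y_4+\tilde y_4-2v)\,u_4=O(\ell DT).
\]
The two coefficients in the second relation are $O(D)$ and differ by at least
$cD$. Hence $u_1$ and $u_4$ are $O(\ell T)$, which proves the claim. The
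solutions lie in at most $C\ell^2ND/T^2$ boxes.

\emph{Step 4: the count in one box.} Let $b_r\in[T]$ be the position of $a_r$ in
its interval. Then $b_1\oplus\dots\oplus b_4=0$. Since $T^2\le N$, the function
$y$ is affine on each interval up to $O(1)$. So \eqref{eq:system} confines
$\sum\lambda_rb_r$ to an interval of length $C\ell$, for some numbers with
$c\le|\lambda_r|\le C$. Put $P_K(\theta)=\sum_{b\in[T]}w_K(b)\ee(b\theta)$, now
with one coordinate. Bound the indicator of a unit interval by a multiple of a
Fej\'er kernel whose Fourier transform is supported in $[-1,1]$. The number of
$(b_1,\dots,b_4)$ with digitwise sum zero and $\sum\lambda_rb_r$ in that interval
is then at most
\[
  C\int_{-1}^1\Bigl|\E_K\prod_{r=1}^4P_K(\lambda_r\theta)\Bigr|\,d\theta
  \le C\int_0^1\E_K|P_K(\theta)|^4\,d\theta,
\]
by H\"older's inequality and periodicity. The last integral counts the solutions
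of $b_1+b_2=b_3+b_4$ and $b_1\oplus b_2=b_3\oplus b_4$. The difference
$b+b'-(b\oplus b')$ is twice the digitwise product of $b$ and $b'$. The two
equations therefore say that $b_1+b_2=b_3+b_4$ holds in each digit separately.
There are six possibilities per digit, and so $T^{\log_26}$ solutions. With
$c_0=\log_2(4/3)$, Steps 3 and 4 give
\begin{equation}\label{eq:Linf}
  \sup_\Xi M_D\le C\ell^3\,NDT\cdot T^{-c_0}.
\end{equation}

\emph{Step 5: conclusion.} We have $DT\le N$, and $c_0(d-1)-1>1/5$ for $d\ge4$.
By \eqref{eq:L1} and \eqref{eq:Linf},
\[
  N^{2-2d}\int_\Xi M_D^d\,d\xi\le C\ell^{C}\,\frac{DT}N\,T^{-1/5}.
\]
If $D\ge\sqrt N$, then $T=N/D\ge1/\delta$ and $(DT/N)T^{-1/5}\le\delta^{1/5}$.
Otherwise $T=D$ and $(DT/N)T^{-1/5}\le N^{-1/10}$. Sum over $D$ and use
\eqref{eq:factor}.
\end{proof}

\section{Proof of Proposition~\ref{prop:clt}}
\label{app:clt}

Fix a countable family of elementary functions with the following property: for
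every regular $g$ and every open $U\subset\Omega$, its members supported in $U$
are dense, for $\|\cdot\|$, among the profiles supported in $U$. Such a family
exists because spaces of continuous functions on compact sets are separable and
the allowed $\phi$ are dense in $L^2(\RR)$. By Lemma~\ref{lem:energy} and
\eqref{eq:Vcont}, it suffices to prove the proposition when the $\Psi_s$ are
members supported in $\Omega$. We may therefore fix $\mathcal S$ and the
$\Psi_s$, and discard a null set of $Z$ that depends on them. The sums are
bounded in $L^2$, so it also suffices to treat their characteristic functions at
one fixed rational $u$.

For $N=2^\ell$ put
\[
  i=\lfloor\ell^{1/3}\rfloor,\qquad\delta=2^{-i},\qquad\eta=2^{-i^2},
  \qquad\tilde g=g-Z_i .
\]
Then $1/\eta=N^{o(1)}$, and $\sum_\ell\ell^C\delta^c<\infty$ for all $C,c>0$. We
use repeatedly that nonnegative variables with summable expectations tend to
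zero almost surely. The symbol $\E_i$ denotes the expectation over the
coefficients of $Z_i$ only, and $\E$ is the expectation over everything. On the
core of a cube $Q$ of side $\delta$,
\begin{equation}\label{eq:core}
  g(x)=\tilde g(x)+\eta(\gamma_Q+\gamma_Q'\cdot x).
\end{equation}

\emph{Step 1: removing the margins.} Let $Y_Q(\Lambda)$ be the part of
$\sum_sX_\ell(\Psi_s,\Lambda s)$ from the grid points in $Q^\circ$, and let
$Y=\sum_QY_Q$. Averaging over $\gamma_0$ gives $\E\Psi_s(Ng(x),x)^2\le C/N$.
Each $\Lambda s$ is uniform, and the margins hold a fraction $O(\delta)$ of the
grid. By Parseval's identity,
\[
  \sum_Q\E Y_Q^2\le C,\qquad
  \E\Bigl|\sum_sX_\ell(\Psi_s,\Lambda s)-Y\Bigr|^2\le C\delta .
\]
So we may replace the sum by $Y$. Apply Lemma~\ref{lem:fourth} with $\psi(x)=x$,
conditionally on $Z-Z_0$. With the Cauchy--Schwarz inequality it gives
\begin{equation}\label{eq:lyapunov}
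  \sum_Q\E|Y_Q|^3\le\Bigl(\sum_Q\E Y_Q^2\sum_Q\E Y_Q^4\Bigr)^{1/2}
  \le C\ell^C\delta^{1/10}.
\end{equation}

\emph{Step 2: conditional covariances.} For $x_a$ and $x_{a'}$ in the same core,
let $\mathcal K_{s,s'}(a,a')$ be the covariance under $\E_i$ of
$\Psi_s(Ng(x_a),x_a)$ and $\Psi_{s'}(Ng(x_{a'}),x_{a'})$. Set it to zero for all
other pairs. Use the Fourier integrals and \eqref{eq:core}. Because the
frequencies are bounded away from zero, the means are $O(e^{-cN^2\eta^2})$. In
the mean of the product, frequencies $\xi$ and $\xi'$ have the weight
\[
  \exp\bigl\{-2\pi^2N^2\eta^2\bigl[(\xi+\xi')^2+|\xi x_a+\xi'x_{a'}|^2\bigr]\bigr\}.
\]
Since $\xi(x_a-x_{a'})=\xi x_a+\xi'x_{a'}-(\xi+\xi')x_{a'}$, it follows that
\begin{equation}\label{eq:kernel}
  |\mathcal K_{s,s'}(a,a')|\le C\exp(-c\eta^2|a-a'|^2).
\end{equation}
The covariance of $Y(\Lambda)$ and $Y(\Lambda')$ under $\E_i$ is
$\Sigma(\Lambda,\Lambda')=\sum_{s,s'}\Sigma_{s,s'}(\Lambda s,\Lambda's')$, where
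\[
  \Sigma_{s,s'}(K,K')=N^{1-d}\sum_{a,a'}w_K(a)w_{K'}(a')\,\mathcal K_{s,s'}(a,a').
\]
For independent uniform $K$ and $K'$, Parseval's identity and \eqref{eq:kernel}
give
\begin{equation}\label{eq:cross}
  \E_{K,K'}\Sigma_{s,s'}(K,K')^2\le CN^{2-d}\eta^{-d}\le C/N .
\end{equation}
This applies to every term of $\Sigma(\Lambda,\Lambda')$ when $\Lambda'$ is an
independent copy of $\Lambda$. It also applies to the terms of
$\Sigma(\Lambda,\Lambda)$ with $s\ne s'$, because distinct nonzero vectors over
$\F$ are linearly independent.

\emph{Step 3: the characteristic function for fixed $Z$.} We compare two
independent copies of $\Lambda$, a standard device that is used for random
projections in \cite{DiaconisFreedman}. Let
\[
  F_\ell=\E_\Lambda e^{\ii uY(\Lambda)},\qquad
  \bar F_\ell=\E_\Lambda e^{-u^2\Sigma(\Lambda,\Lambda)/2}.
\]
The second quantity does not depend on $Z_i$. For independent centred variables
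$U_Q$ with total variance $v$, Lindeberg's replacement argument gives
$|\E e^{\ii\sum U_Q}-e^{-v/2}|\le C\sum\E|U_Q|^3$. Under $\E_i$ the pairs
$(Y_Q(\Lambda),Y_Q(\Lambda'))$ are independent over $Q$, and their means sum to
$O(1/N)$ in absolute value. Apply the inequality to $uY(\Lambda)$ and to
$u(Y(\Lambda)-Y(\Lambda'))$. With
$\mathcal E=\sum_Q\E_i\E_\Lambda|Y_Q|^3+1/N$, this gives
\[
  \E_iF_\ell=\bar F_\ell+O(\mathcal E),\qquad
  \E_i|F_\ell|^2=\bar F_\ell^2
  +O\bigl(\mathcal E+\E_{\Lambda,\Lambda'}|\Sigma(\Lambda,\Lambda')|\bigr).
\]
By \eqref{eq:lyapunov} and \eqref{eq:cross}, $\E|F_\ell-\bar F_\ell|^2$ is
summable in $\ell$. Hence $F_\ell-\bar F_\ell\to0$ for almost every $Z$. In view
of \eqref{eq:cross}, it remains to prove that, for each $s$,
\begin{equation}\label{eq:goal}
  \E_K\bigl|\Sigma_{s,s}(K,K)-V(\Psi_s,K)\bigr|\to0 .
\end{equation}
We now drop the index $s$ and fix $Z$. Constants may depend on $Z$. Note that
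$\tilde g-g\to0$ in $C^\infty$.

\emph{Step 4: the variance as an integral of a Riesz product.} Let
$\varphi_\eta$ be the density of $\mathcal N(0,\eta^2)$, and let $\gamma'$ be a
standard normal vector in $\RR^d$. For $h\in\mathbb Z^d$ put
\[
  T_h(x)=\E_{\gamma'}\Bigl[\varphi_\eta\bigl(\tilde g(x)+\eta\gamma'\cdot x\bigr)
  \int|\hat\Psi(\xi,x)|^2\,
  \ee\bigl(\xi\,h\cdot(\nabla\tilde g(x)+\eta\gamma')\bigr)\,d\xi\Bigr].
\]
The integral over $\gamma'$ is Gaussian, with covariance
$(I+xx^\top)^{-1}\ge I/(1+d)$. Therefore
$|T_h|\le C\eta^{-1}\exp(-c\eta^2|h|^2)$. By this and \eqref{eq:kernel}, the
shifts with $|h|>\ell/\eta$ contribute $O(1/N)$ to all the sums below. There are
$N^{o(1)}$ other shifts. For these, $T_h$ and its gradient are bounded by
$N^{o(1)}$.

Let $x=x_a$ and $x_{a+h}$ lie in the same core, with $|h|\le\ell/\eta$. Given
$\gamma_Q'=\gamma'$, the variable $\tau=Ng(x)$ has the density
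\[
  N^{-1}\varphi_\eta\bigl(\tau/N-\tilde g(x)-\eta\gamma'\cdot x\bigr)
  =N^{-1}\Bigl[\varphi_\eta\bigl(\tilde g(x)+\eta\gamma'\cdot x\bigr)
  +O\Bigl(\frac{|\tau|}{N\eta^2}\Bigr)\Bigr].
\]
Also $Ng(x_{a+h})=\tau+h\cdot(\nabla\tilde g(x)+\eta\gamma')+O(|h|^2/N)$. Since
$\int\Psi(\tau,x)\Psi(\tau+y,x)\,d\tau=\int|\hat\Psi(\xi,x)|^2\ee(\xi y)\,d\xi$,
we obtain
\[
  N\,\mathcal K(a,a+h)=T_h(x_a)+O(N^{-1+o(1)}).
\]
Let $j=\lfloor\ell/2\rfloor$ and $J=2^j$. For large $\ell$ each core is a union
of dyadic blocks of $J^d$ grid points. Two simplifications each change
$\Sigma(K,K)$ by at most $N^{-1/2+o(1)}$, uniformly in $K$. We discard the pairs
$a,a+h$ that lie in different blocks, and we replace $T_h(x_a)$ by its mean over
the block. In any block, the sum of $w_K(a)w_K(a+h)$ over the remaining pairs is
$J^dr(h)$, where $r(h)$ is defined by
$W_{j,K}(\theta)=\sum_hr(h)\ee(h\cdot\theta)$ and satisfies $|r(h)|\le1$. Hence,
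uniformly in $K$,
\begin{equation}\label{eq:sigma}
  \Sigma(K,K)=\sum_hr(h)\int_{\text{cores}}T_h(x)\,dx+o(1)
  =\int W_{j,K}\,d\mu_\ell^\circ+o(1).
\end{equation}
Here $\mu_\ell^\circ$ is the image under
$(\xi,x,\gamma')\mapsto\xi(\nabla\tilde g(x)+\eta\gamma')$ of the measure
\[
  |\hat\Psi(\xi,x)|^2\,\varphi_\eta\bigl(\tilde g(x)+\eta\gamma'\cdot x\bigr)
  \,d\xi\,dx\,\PP(d\gamma'),
\]
with $x$ restricted to the cores.

\emph{Step 5: convergence in total variation.} Let $\mu_\ell$ be the same image
without the restriction to the cores. Averaging over $\gamma_0$ shows that the
mass of $\mu_\ell-\mu_\ell^\circ$ has expectation $O(\delta)$, so it tends to
zero for almost every $Z$. Write $\mu_\Psi[G]$ for the measure $\mu_\Psi$ built
from a function $G$ in place of $g$. By the coarea formula, $\mu_\ell$ is the
average of $\mu_\Psi[\tilde g+\eta(\gamma+\gamma'\cdot x)]$ over standard normal
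$\gamma$ and $\gamma'$ with $|\gamma|,|\gamma'|\le\eta^{-1/2}$, up to a mass
$O(\eta^{-1}e^{-c/\eta})$. These functions tend to $g$ uniformly in $C^3$ near
the support of $\Psi$.

The map $G\mapsto\mu_\Psi[G]$ is continuous at $g$ from $C^3$ to total variation.
To see this, recall that $\hat\Psi$ has compact support in
$\{\xi\ne0\}\times\Omega$, and split it by a partition of unity. On each piece
$\{G=0\}$ is a graph and $(\xi,x)\mapsto\xi\nabla G(x)$ is a diffeomorphism.
Both converge in $C^1$ as $G\to g$, so the densities converge uniformly by the
change of variables formula. Thus $\mu_\ell^\circ\to\mu_\Psi$ in total variation.
Since $\E_KW_{j,K}=1$,
\[
  \E_K\Bigl|\int W_{j,K}\,d(\mu_\ell^\circ-\mu_\Psi)\Bigr|\to0 .
\]
With \eqref{eq:sigma} and Lemma~\ref{lem:V} this proves \eqref{eq:goal}, and
hence the proposition. \qed

\section{Proofs of the theorems}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
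Dividing $g$ by $\varepsilon$, we may take $\varepsilon=1$. Fix a $Z$ for which
$g$ is regular and Proposition~\ref{prop:clt} holds. This choice does not
involve $f$ or the nets.

For a profile, $X_\ell(\Psi,K)$ converges in distribution by the proposition.
Its second moment converges to that of the limit, by Lemmas~\ref{lem:energy}
and~\ref{lem:V}. So its squares are uniformly integrable. Uniform integrability
of squares is preserved by finite sums and by approximation in mean square.
Lemmas~\ref{lem:coef}, \ref{lem:structure} and~\ref{lem:trunc} transfer it in
turn to $N^{-d\beta}\hat f(K,s)$, to $n^{-\beta}e_n^B$ and to $n^{-\beta}e_n$.

Take a subsequence along which $n^{-\beta}e_n$ converges in distribution. For
each $B$ the pair $(\mathcal S,\epsilon)$ has finitely many possible values. By
a diagonal argument we may assume that $m$ is constant modulo $d$ and that the
law of this pair converges for every $B$. Then $c_B=(N^d/n)^\beta$ is constant.
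Condition on $(\mathcal S,\epsilon)$ in \eqref{eq:structure}, apply
Proposition~\ref{prop:clt} to the profiles $\epsilon(s)\chi_j\Psi_s^f$, and let
$j\to\infty$ using Lemma~\ref{lem:coef}. This gives
\begin{equation}\label{eq:VB}
  n^{-\beta}e_n^B\Longrightarrow\sqrt{V^B}\,\zeta,\qquad
  V^B=c_B^2\sum_{s\in\mathcal S\setminus\{0\}}V_s(\Lambda s),
\end{equation}
where $\mathcal S$ has its limit law. By Lemma~\ref{lem:trunc} the means
$\E V^B$ are bounded, so $V^B$ converges in distribution to a finite $V$ along a
subsequence of $B$. The same lemma shows that the limit of $n^{-\beta}e_n$ is
$\sqrt V\zeta$.

It remains to exclude $V=0$. In the representation \eqref{eq:structure} with
parameter $B$, the sum $e_n^1$ is the part from a subspace of $\mathcal S$ that
is determined by $\mathcal S$. The argument for \eqref{eq:VB} applies to this
part and gives a mixing variance that is at most $V^B$. The limit of
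$n^{-\beta}e_n^1$ is also $\sqrt{V^1}\zeta$. Comparing characteristic functions
gives $\E e^{-u^2V^B/2}\le\E e^{-u^2V^1/2}$ for all $B$ and $u$, and so the same
bound holds for $V$. Letting $u\to\infty$ gives $\PP(V=0)\le\PP(V^1=0)$. This is
zero, because $\mathcal S\ne\{0\}$ and $V_s>0$ almost surely. Part~(ii) follows.
The upper bound in part~(i) is Lemma~\ref{lem:trunc}. The lower bound holds
because no subsequence of $n^{-\beta}e_n$ tends to zero in probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inference}]
Every subsequence has a further one along which the $R$ errors, divided by
$n^\beta$, converge jointly to independent variables $\sqrt{V_r}\zeta_r$. This
limit vector has a density. So its sample variance and its median are almost
surely nonzero, which gives (b), and its Student statistic has no atoms.

The theorem of Bakirov and Sz\'ekely~\cite{BS}, also stated as Theorem~1 of
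\cite{IM}, concerns $R\ge2$ independent centred normal variables with arbitrary
positive variances. It says that the two-sided Student test of any nominal size
at most $0.08$ rejects with probability at most that size. Applying it
conditionally on $V_1,\dots,V_R$ gives (a).

The slope of values $y_1,\dots,y_L$ is a linear form $\sum_jv_jy_j$ with
$\sum_j|v_j|\le C/\log(n_L/n_1)$, where $C$ depends only on $L$. Taking
$y_j=\log(\hat\sigma_{n_j}/n_j^\beta)$ and using (b) gives (c). The variables
$e_n^2/\sigma_n^2$, $n\ge n_0$, are uniformly integrable. By the weak law of
large numbers for such families, $\hat\sigma_n/\sigma_n\to1$ in probability as
$R\to\infty$, uniformly in $n\ge n_0$. Taking
$y_j=\log(\hat\sigma_{n_j}/\sigma_{n_j})$ gives (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Give the coefficients the standard normal law, which is equivalent to Lebesgue
measure. Use Lemma~\ref{lem:fourth} with $\delta=1$, Markov's inequality and the
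Borel--Cantelli lemma. Almost surely $g$ is regular, and every $\Psi$ in the
countable family of Appendix~\ref{app:clt} satisfies
$\E_KX_\ell(\Psi,K)^4\le\ell^C$ for all large $\ell$.

Take $B=1$. For each of the finitely many $s$ with all $s_p\ne0$, the function
$\Psi_s^f$ is nonzero in $L^2(d\tau\,d\nu)$, by the proof of
Lemma~\ref{lem:coef}. Choose a member $\Psi$ of the family that is supported in
$\Omega\cap O$ and not orthogonal to it. By \eqref{eq:taylor} and the polarised
form of Lemma~\ref{lem:energy},
\[
  \E_K\bigl[N^{-d\beta}\hat f(K,s)\,X_\ell(\Psi,K)\bigr]
  \to\iint\Psi_s^f\,\Psi\,d\tau\,d\nu\ne0 .
\]
H\"older's inequality gives $\|\hat f(K,s)\|_{4/3}\ge n^\beta(\log n)^{-C}$ for
uniform $K$ and large $n$. For nonzero $k\in\mathcal D$, the coefficient
$\hat f(k)$ is the mean of $e_nw_k(\Delta)$ over $\Delta$. By
Lemma~\ref{lem:structure} and Jensen's inequality, the same lower bound holds for
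$\|e_n\|_{4/3}$. It also holds for $\|e_n-e_n'\|_{4/3}$, where $e_n'$ is an
independent copy, because $\E e_n'=0$.

Let $U=n^{-\beta}(e_n-e_n')$ and $y=(\log n)^{-C}$. Then $\|U\|_{4/3}\ge y$, and
$\|U\|_2$ is bounded by Lemma~\ref{lem:trunc}. By H\"older's inequality,
$y^{4/3}\le(y/2)^{4/3}+C\,\PP(|U|>y/2)^{1/3}$, so $\PP(|U|>y/2)\ge cy^4$. Group
the replicates into $\lfloor R/2\rfloor$ disjoint pairs. If $Ry^4\to\infty$,
then with probability tending to one at least $cRy^4$ pairs differ by more than
$n^\beta y/2$. This forces $\hat\sigma_n^2\ge cy^6n^{2\beta}$, which is the lower
bound after increasing $C$. The upper bound follows from
$\E\hat\sigma_n^2=\sigma_n^2$, Lemma~\ref{lem:trunc} and Markov's inequality.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BS} N.~K. Bakirov and G.~J. Sz\'ekely. Student's $t$-test for Gaussian
scale mixtures. \emph{J. Math. Sci.}, 139:6497--6505, 2006.
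\bibitem{Basu} K.~Basu and R.~Mukherjee. Asymptotic normality of scrambled
geometric net quadrature. \emph{Ann. Statist.}, 45, 2017.
\bibitem{Case} G.~Case. Confidence intervals for empirical convergence rates of
randomised quasi-Monte Carlo, with applications to option pricing.
arXiv:2502.17731.
\bibitem{DiaconisFreedman} P.~Diaconis and D.~Freedman. Asymptotics of graphical
projection pursuit. \emph{Ann. Statist.}, 12, 1984.
\bibitem{DF} D.~Dolgopyat and B.~Fayad. Deviations of ergodic sums for toral
translations I. Convex bodies. \emph{Geom. Funct. Anal.}, 24, 2014.
\bibitem{He} Z.~He. Quasi-Monte Carlo for discontinuous integrands with
singularities along the boundary of the unit cube. \emph{Math. Comp.}, 87, 2018.
\bibitem{HeWang} Z.~He and X.~Wang. On the convergence rate of randomized
quasi-Monte Carlo for discontinuous functions. \emph{SIAM J. Numer. Anal.}, 53,
2015.
\bibitem{HeZhu} Z.~He and L.~Zhu. Asymptotic normality of extensible grid
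sampling. \emph{Stat. Comput.}, 29, 2019.
\bibitem{HSY} B.~R. Hunt, T.~Sauer and J.~A. Yorke. Prevalence: a
translation-invariant ``almost every'' on infinite-dimensional spaces.
\emph{Bull. Amer. Math. Soc.}, 27, 1992.
\bibitem{IM} R.~Ibragimov and U.~K. M\"uller. $t$-statistic based correlation
and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.}, 28, 2010.
\bibitem{Keane} M.~Keane. Generalized Morse sequences. \emph{Z. Wahrsch. Verw.
Gebiete}, 10, 1968.
\bibitem{LMT} P.~L'Ecuyer, D.~Munger and B.~Tuffin. On the distribution of
integration error by randomly-shifted lattice rules. \emph{Electron. J. Stat.},
4, 2010.
\bibitem{LNOT} P.~L'Ecuyer, M.~K. Nakayama, A.~B. Owen and B.~Tuffin. Confidence
intervals for randomized quasi-Monte Carlo estimators. In \emph{Proceedings of
the Winter Simulation Conference}, 2023.
\bibitem{Loh} W.-L. Loh. On the asymptotic distribution of scrambled net
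quadrature. \emph{Ann. Statist.}, 31, 2003.
\bibitem{Matousek} J.~Matou\v{s}ek. On the $L_2$-discrepancy for anchored boxes.
\emph{J. Complexity}, 14, 1998.
\bibitem{NT} M.~K. Nakayama and B.~Tuffin. Sufficient conditions for central
limit theorems and confidence intervals for randomized quasi-Monte Carlo
methods. \emph{ACM Trans. Model. Comput. Simul.}, 34, 2024.
\bibitem{OwenSurvey} A.~B. Owen. Randomized quasi-Monte Carlo integration.
arXiv:2608.17143, 2026.
\bibitem{Pan} Z.~Pan. Quasi-Monte Carlo confidence intervals using quantiles of
randomized nets. arXiv:2504.19138, 2025.
\bibitem{PanOwen1} Z.~Pan and A.~B. Owen. Super-polynomial accuracy of one
dimensional randomized nets using the median of means. \emph{Math. Comp.}, 92,
2023.
\bibitem{PanOwen2} Z.~Pan and A.~B. Owen. Super-polynomial accuracy of
multidimensional randomized nets using the median-of-means. \emph{Math. Comp.},
93, 2024.
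\bibitem{PanOwenSkew} Z.~Pan and A.~B. Owen. Skewness of a randomized
quasi-Monte Carlo estimate. arXiv:2405.06136, 2024.
\end{thebibliography}

\end{document}
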